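# ONE PASS VERSUS TWO: TIGHT MEMORY BOUNDS FOR STREAMING FAIR SUBMODULAR MAXIMIZATION UNDER A KNAPSACK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Elements with integer weights arrive in a stream, each from one of the groups $G_1,\ldots,G_h$. The goal is to maximize a monotone submodular function over sets $S$ that have weight at most $B$ and meet the quotas $\ell_i\le |S\cap G_i|\le u_i$. Two passes and $O(K)$ memory, where $K=\sum_i u_i$, are known to give a constant approximation with exact feasibility. We prove that in one pass, every constant ratio requires $2^{\Omega(K)}$ bits. More precisely, the memory needed for ratio $\alpha$ is
$$(K/B)^{\Theta(\alpha^2B)}$$
up to a factor polynomial in $K$, whenever $\alpha\le 1/15$, $B\ge\alpha^{-2}$ and $K\ge(14/\alpha)^4B$. The lower bound holds for randomized algorithms with unlimited computation, and a new deterministic algorithm matches it. We also quantify the benefit of overspending. If $K\ge B^3$ and the output may weigh $(1+\delta)B$, the best one-pass ratio with polynomial memory is $\Theta(\delta+1/\sqrt B)$. Finally, the separation holds for budgeted fair influence maximization itself, where every constant ratio requires $2^{K^{\Omega(1)}}$ bits in one pass.

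## 1 INTRODUCTION

We study the one-pass complexity of fair submodular maximization under a knapsack constraint (FSMK). Its streaming version (S-FSMK) models selection from a large pool of priced candidates when every group must be represented. A leading example is *budgeted fair influence maximization* (BFIM). There, the candidates are seed nodes in a social network and the objective is their expected spread (Kempe et al., 2003).

Anonymous (2026) recently gave the first constant-factor streaming algorithms that respect the budget and all quotas exactly. These algorithms spend a whole pass finding the cheapest way to meet the lower quotas, and only then start optimizing. Many streams cannot be replayed, so it is natural to ask whether the two tasks can be combined. Existing results suggest that they can. A feasible set is easy to maintain in one pass. Constant one-pass ratios are also known when all weights are equal (El Halabi et al., 2020) and when there are no lower quotas (Cui et al., 2024).

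We show that combining them costs exponential memory. Cheap elements at the end of the stream can decide which groups must receive the budget. An algorithm therefore has to keep valuable elements for exponentially many possible allocations. We construct objectives for which the elements kept for one allocation are nearly useless for every other.

**Contributions.** We prove three results.

First, we give a memory lower bound for every ratio (Theorem 4.1). It implies that any constant ratio needs $2^{\Omega(K)}$ bits, and that polynomial memory allows a ratio of at most $O((\log K/K)^{1/5})$. Both statements hold with weights in $\{1,2\}$.

Second, we give a matching one-pass algorithm. It guesses the groups and weights of only $O(\alpha^2B)$ optimal elements, and uses them to build a reference set against which all other elements are tested. This determines the tradeoff between memory, ratio and overspending (Theorems 5.2 and 5.3).

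Third, a separate construction extends the hardness to coverage functions, and hence to BFIM (Theorem 6.1). Table 1 compares the bounds.

Table 1: Streaming bounds for FSMK. Our upper bounds omit polynomial factors. The last two rows hold in the ranges given in Theorems 5.2 and 5.3.

| Setting / work | Approximation | Passes / memory | Feasibility |
|---|---|---|---|
| Cui et al. (2024) | $1/12-O(\varepsilon)$ | 2 / $O(K)$ | Lower quotas halved |
| Anonymous (2026) | $1/(7+\varepsilon)$ | 2 / $O(K)$ | Exact |
| Hardness: this paper | Any constant | 1 / $2^{\Omega(K)}$ | Exact |
| BFIM hardness: this paper | Any constant | 1 / $2^{K^{\Omega(1)}}$ | Exact |
| Tight: this paper | $\alpha$ | 1 / $(K/B)^{\Theta(\alpha^2B)}$ | Exact |
| Tight: this paper | $\Theta(\delta+\sqrt{p/B})$ | 1 / $K^p$ | Budget $(1+\delta)B$ |

**Related work.** To our knowledge, all earlier one-pass lower bounds for S-FSMK come from special cases without lower quotas, and each leaves room for a constant ratio. Feldman et al. (2023) prove a barrier at $1/2$ for a cardinality constraint. Hajiaghayi et al. (2026) prove a barrier at about $0.3178$ for partition matroids with nearly linear memory. They also achieve $1/2-\varepsilon$ for a knapsack alone.

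For quotas combined with a matroid, El Halabi et al. (2023) give a one-pass $(1/2-\varepsilon)$-approximation with exponential memory, building on Huang et al. (2022). Their nearly quadratic memory lower bound concerns deciding feasibility, which is easy for FSMK. Offline FSMK is studied by Li et al. (2025), Zhou et al. (2026) and Anonymous (2026).

Our proofs use several known ideas. The function $\rho$ in Section 4 is a weighted form of the expander-based matroid rank functions of Balcan & Harvey (2018). We apply it to overlapping subsets of an auxiliary space. Revealing the relevant index last is standard in one-way communication bounds (Feldman et al., 2023). Our algorithm starts thresholds lazily as in Badanidiyuru et al. (2014), and its analysis uses the exchange argument of Fisher et al. (1978). The assignment rule in Section 6 is a two-sample version of min-wise hashing (Broder, 1997).

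## 2 Problem and Preliminaries

The ground set $N$ is the disjoint union of $G_1,\ldots,G_h$, and each element has a nonnegative integer weight $w(e)$. The objective $f$ is monotone and submodular, satisfies $f(\varnothing)=0$, and is accessed through a value oracle. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $K=\sum_i u_i$.

**Definition 2.1 (One-pass S-FSMK).** Fix an integer budget $B\ge1$, integer quotas $0\le\ell_i\le u_i$, and a slack $\delta\in[0,1]$. A set $S\subseteq N$ is *$\delta$-feasible* if
$$w(S)\le(1+\delta)B,\qquad \ell_i\le|S\cap G_i|\le u_i\quad(i\in[h]).\tag{2.1}$$
It is *feasible* if this holds with $\delta=0$. An algorithm knows the budget and quotas, reads the elements once in adversarial order, and outputs a set $S$. Its score is $f(S)$ if $S$ is a $\delta$-feasible subset of $N$, and zero otherwise.

We assume that a feasible set exists. Let $O$ be a best feasible set and $\mathrm{opt}=f(O)$. An algorithm has *ratio $\alpha$ with slack $\delta$* if its expected score is at least $\alpha\,\mathrm{opt}$ on every instance. When no slack is mentioned, $\delta=0$.

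**Memory model.** Upper bounds count words, each holding an element or a number. Lower bounds count bits and allow unlimited computation and randomness. In the lower bounds, $f$ is a fixed, publicly known function on a universe of names, and $N$ is the set of names that arrive. The oracle therefore cannot reveal whether a forgotten name arrived. On our hard instances, names and the values of sets of size $\mathrm{poly}(K)$ have $\mathrm{poly}(K)$ bits, so the two conventions differ by a polynomial factor.

**Influence maximization specialization.** In BFIM, $N$ is the node set of a network and $f$ is the expected spread. Our lower bound uses the independent cascade model with all edge probabilities equal to one. The spread is then the number of nodes reachable from the seeds.

Our algorithm calls two known routines. The second is needed only when $\delta>0$.

**Lemma 2.1 (Matroid subroutine (Chakrabarti & Kale, 2015)).** *There is a deterministic one-pass $1/4$-approximation, $\mathsf{MatStream}$, for monotone submodular maximization over a partition matroid. Its memory is linear in the sum of the capacities.*

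**Lemma 2.2 (Knapsack subroutine (Cui et al., 2024; see Anonymous, 2026, Lemma 2.2)).** *There is a one-pass $1/7$-approximation, $\mathsf{MatKnapStream}$, for monotone submodular maximization over a partition matroid and one knapsack. Its memory is linear in the sum of the capacities.*

## 3 A Lower-Bound Framework for S-FSMK

### 3.1 Encoding a late choice of groups

Both lower bounds use many sets of groups, each with its own valuable solution.

**Definition 3.1 (Hard family).** A *$(K,B,T,\gamma)$-family* consists of sets $J_1,\ldots,J_T\subseteq[K]$ of size $B$ and a normalized monotone submodular function $g$ on
$$E=\{e_{i,j}: j\in[T],\ i\in J_j\}.$$
With $O_j=\{e_{i,j}:i\in J_j\}$, the following must hold for every $j$:

- **(H1)** $g(\{e\})\le1$ for every $e\in E$.
- **(H2)** $g(O_j)=B$.
- **(H3)** $g(S)\le\gamma B$ whenever $|S|\le B$ and $S\subseteq\{e_{i,j'}\in E: i\in J_j,\ j'\ne j\}$.

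Given such a family, we define a random instance with budget $B$, with $K$ groups, and with $\ell_i=u_i=1$. The universe contains two copies $(e,0)$ and $(e,1)$ of every $e\in E$, together with dummies $z_1,\ldots,z_K$. The copies of $e_{i,j}$ belong to group $i$ and have weight one. The dummy $z_i$ belongs to group $i$ and has weight zero. Put
$$f(S)=g(\{e\in E: S\text{ contains a copy of }e\}).\tag{3.1}$$
This function is normalized, monotone and submodular.

Choose $x\in\{0,1\}^E$ and $j\in[T]$ uniformly and independently. The stream first presents $(e,x_e)$ for all $e\in E$, in a fixed order. It then presents $z_i$ for all $i\notin J_j$.

### 3.2 Analysis of the Reduction

Let $r(S)$ be the number of elements of $S$ that are copies of members of $O_j$.

**Lemma 3.1 (Forced spending).** *Every instance above has $\mathrm{opt}\ge B$, and each $\delta$-feasible set satisfies $f(S)\le(\gamma+\delta)B+r(S)$.*

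*Proof.* The arriving copies of $O_j$ and the arriving dummies form a feasible set of value $B$. No group in $J_j$ receives a dummy, so a $\delta$-feasible set spends exactly $B$ on these groups. It therefore contains at most $\delta B$ non-dummy elements from other groups. Bound those elements and the copies of $O_j$ by (H1), bound the remaining non-dummy elements by (H3), and use subadditivity. □

**Lemma 3.2 (Few recovered elements).** *If a one-pass algorithm uses at most $T$ bits, its output satisfies $\mathbb E[r(S)\cdot\mathbf 1_{S\subseteq N}]\le2$.*

Naming an arrived copy reveals one bit of $x$. The sets $O_j$ are disjoint, so a short memory state cannot supply many such bits for a typical $j$. The complete proof is in Appendix A.1. Together, the two lemmas give the following transfer theorem.

**Theorem 3.1.** *If a $(K,B,T,\gamma)$-family exists, then every one-pass algorithm with at most $T$ bits and slack $\delta$ has ratio at most $\gamma+\delta+2/B$.*

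## 4 One-Pass Memory Lower Bound

Fix integers $d\ge2$, $B\ge2d$ and $K\ge12d^3B$, and set
$$T=\left\lfloor\left(\frac{K}{12d^3B}\right)^{B/d^2}\right\rfloor.\tag{4.1}$$
We construct a hard family with $\gamma=3/d$. Its sets of groups have small total overlap.

**Lemma 4.1 (Expansion).** *There are sets $J_1,\ldots,J_T\subseteq[K]$ of size $B$ such that $|\bigcup_{j\in I}J_j|\ge(1-d^{-2})B|I|$ for all $I\subseteq[T]$ with $|I|\le2d$.*

Consider the finite space $U=[K]\times[d]^T$ with measure $\mu(X)=|X|/d^{T-1}$. Each group owns a part of $U$ of measure $d$. Define
$$X_{i,j}=\{i\}\times\{\omega:\omega_j=1\},\qquad Y_j=J_j\times\{\omega:\omega_j\ne1\}.\tag{4.2}$$
Then $\mu(X_{i,j})=1$ and $\mu(Y_j)=B(d-1)$. For $i\in J_j$, the set $X_{i,j}$ avoids $Y_j$. Every other $X_{i,j'}$ lies inside $Y_j$ except for measure $1/d$.

We now lower the value of every $Y_j$ to at most $2B/d$, for all $j$ at once. For $X\subseteq U$ and $I\subseteq[T]$, put $Y_I=\bigcup_{j\in I}Y_j$ and
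$$\Psi(X,I)=\mu(X\cup Y_I)-|I|\left(B(d-1)-\frac{2B}{d}\right),\tag{4.3}$$
$$\rho(X)=\min\Big\{B,\ \min_{|I|\le d}\Psi(X,I)\Big\},\qquad g(S)=\rho\Big(\bigcup_{e_{i,j}\in S}X_{i,j}\Big).\tag{4.4}$$

**Lemma 4.2 (Hard objective).** *The sets $J_j$ and the function $g$ form a $(K,B,T,3/d)$-family.*

Expansion ensures that each index in $I$ contributes at least $B/d$ to $\Psi$. This makes the truncated minimum submodular and preserves the value of each $O_j$. The choice $I=\{j\}$ gives (H3). Appendices A.2 and A.3 prove the two lemmas.

**Theorem 4.1.** *Let $d\ge2$, $B\ge2d$ and $K\ge12d^3B$ be integers. Every randomized one-pass algorithm with slack $\delta$ and at most*
$$\left(\frac{K}{12d^3B}\right)^{B/d^2}$$
*bits has ratio at most $\delta+4/d$. This holds with weights in $\{0,1\}$ and $\ell_i=u_i=1$.*

*Proof.* Apply Theorem 3.1 to Lemma 4.2 and use $2/B\le1/d$. □

**Corollary 4.1.** *There is an absolute constant $c$ such that, for $0<\alpha\le1$ and $K\ge c\alpha^{-5}$, ratio $\alpha$ in one pass requires $2^{\Omega(\alpha^5K)}$ bits. In particular, $\mathrm{poly}(K)$ memory allows a ratio of at most $O((\log K/K)^{1/5})$. Both statements hold with weights in $\{1,2\}$.*

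*Proof.* Take $d=\lceil5/\alpha\rceil$ and $B=\lfloor K/(24d^3)\rfloor$. If $K\ge24d^5$, Theorem 4.1 applies and its memory bound is at least $2^{K/(48d^5)}$. Every set that meets the quotas has exactly $K$ elements. Adding one to each weight and $K$ to the budget therefore preserves the feasible sets. □

## 5 A Matching One-Pass Algorithm

In the hard instances, a set of small value makes almost all stored elements redundant. Our algorithm builds a *reference set* $W$ that captures this redundancy, and then keeps elements that are still valuable given $W$. It works on every instance and takes an integer parameter $d\ge1$.

### 5.1 Update rule and threshold selection

Discard all elements heavier than $B$ and all groups with $u_i=0$. The *type* of $e\in G_i$ is $(i,w(e))$, and a type is *positive* if its weight is positive. There are at most $KB$ positive types. Set
$$s=\lfloor B/d^2\rfloor+1.\tag{5.1}$$
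A *profile* is a multiset of at most $s$ positive types with total weight at most $B$.

For a threshold $\tau>0$ and a collection $P$ of types, Algorithm 1 keeps a list of at most $d$ elements of each type. When the list of a type in $P$ fills, it is moved into $W$ and all lists restart. We call this a *flush*. Accepted elements stay in an archive after their list is emptied.

**Algorithm 1** $\mathsf{Collect}(\tau,P)$

1. Set $W\leftarrow\varnothing$ and $c\leftarrow0$. Start with an empty archive and empty lists $Z_t$.
2. **for** each arriving element $e$ of a positive type $t$ **do**
3. &emsp;**if** $|Z_t|<d$ and $f(e\mid W\cup Z_t)\ge\tau$ **then**
4. &emsp;&emsp;Add $e$ to $Z_t$ and to the archive.
5. &emsp;&emsp;**if** $|Z_t|=d$, $t\in P$ and $c<s$ **then**
6. &emsp;&emsp;&emsp;Set $W\leftarrow W\cup Z_t$ and $c\leftarrow c+1$, and empty every list.

The correct threshold is unknown. Let $M_t$ be the largest singleton value seen so far in type $t$, initially zero. An integer power of two $\tau$ is *active* if
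$$M_t/(2B)\le\tau\le M_t\quad\text{for some positive type }t.\tag{5.2}$$
Algorithm 2 tries every profile with every active threshold.

**Algorithm 2** $\mathsf{OnePass}(d,\delta)$

1. Start $\mathsf{MatStream}$ on the zero-weight elements, with group capacities $u_i$.
2. For each profile $P$, start $\mathsf{MatStream}$ with the types as blocks and their multiplicities in $P$ as capacities.
3. If $\delta>0$, start $\mathsf{MatKnapStream}$ on the elements with $0<w(e)\le\delta B$, with group capacities $u_i$ and budget $\delta B$.
4. **for** each arriving element $e$ of type $t=(i,w(e))$ **do**
5. &emsp;Add $e$ to the *reserve* if it holds fewer than $u_i$ elements of type $t$.
6. &emsp;Update $M_t$. For each newly active $\tau$ and each profile $P$, start $\mathsf{Collect}(\tau,P)$. Delete the copies whose thresholds are inactive.
7. &emsp;Pass $e$ to all running routines.
8. Let $Q$ be the union of the reserve, the surviving archives, and the outputs from lines 1–3.
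9. **return** a $\delta$-feasible set $\widehat S\subseteq Q$ of maximum value.

The last step is an exhaustive search that uses $O(K)$ additional words. Replacing it by the offline algorithm of Anonymous (2026) loses a constant factor and takes time polynomial in $|Q|$.

### 5.2 Approximation analysis

Say that $X$ *fits* $Y$ if $X$ has at most as many elements of each type as $Y$. Complete proofs for this subsection appear in Appendix A.

**Lemma 5.1 (Completion).** *Let $X\subseteq Q$. If $X$ fits $O$, it has a feasible superset in $Q$. If $X$ respects the upper quotas and $w(X)\le\delta B$, it has a $\delta$-feasible superset in $Q$.*

Let $O^+$ consist of the positive-weight elements of $O$, so $|O^+|\le B$. Let $H$ be a most valuable subset of $Q$ that fits $O^+$, and put $v=f(H)$. By padding from the reserve, we may assume that $H$ and $O^+$ have equal type counts. Lemma 5.1 gives $v\le f(\widehat S)$. For $o\in O^+$, define
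$$\lambda_o=\max\{f(e\mid H): e\in Q\text{ has the same type as }o\}.\tag{5.3}$$

**Lemma 5.2 (Small sets and exchanges).** *(1) If $X\subseteq N$ fits $O^+$ and $|X|\le s$, then $f(X)\le4v$. (2) $\sum_{o\in O^+}\lambda_o\le v$.*

If $v=0$, part (1) gives $f(O^+)=0$. Assume now that $v>0$, and let $\tau$ be the power of two with
$$2dv/B\le\tau<4dv/B.\tag{5.4}$$
Call $o\in O^+$, and its type, *quiet* if $\lambda_o\le\tau/2$. Let $P^\star$ be the set of quiet types. The *ideal run* is $\mathsf{Collect}(\tau,P^\star)$ on the entire substream of elements with quiet types. It is used only in the analysis, since $P^\star$ may be too large to be a profile.

**Lemma 5.3 (Simulation).** *Every element archived by the ideal run belongs to $Q$.*

At most $s$ types cause a flush. These types form a profile, and the copy for that profile reproduces the ideal run. This is why the algorithm does not have to guess all the types of $O$.

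**Lemma 5.4 (Few flushes).** *The ideal run makes fewer than $s$ flushes, and its final reference set satisfies $f(H\cup W)\le2v$.*

*Proof.* Suppose that it makes $c$ flushes. The acceptance rule gives $f(W)\ge cd\tau$. The $cd$ elements of $W$ lie in $Q$ and have quiet types, so $f(W\mid H)\le cd\tau/2$. Hence
$$cd\tau\le f(H\cup W)\le v+cd\tau/2.$$
It follows that $cd\tau/2\le v$. Thus $f(H\cup W)\le2v$, and (5.4) gives $c\le B/d^2<s$. □

**Lemma 5.5 (Value bound).** *$f(O^+)\le(9d+2)v$.*

The elements that are not quiet can be split into $d$ small sets. Each quiet element adds at most $\tau+d\lambda_o$ to $H\cup W$. Lemma 5.2 bounds both contributions.

**Theorem 5.1.** *Algorithm 2 makes one pass and returns a $\delta$-feasible set with*
$$f(\widehat S)\ge\max\left\{\frac1{9d+6},\ \frac{\delta}{29}\right\}\mathrm{opt}.$$
*It uses $\binom{K+s}{s}\binom{B+s}{s}\cdot\mathrm{poly}(d,K,B)$ words.*

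Theorems 4.1 and 5.1 have the same exponent $B/d^2$. Combining them gives our main results.

**Theorem 5.2 (Tight memory bound).** *Let $0<\alpha\le1/15$, $B\ge\alpha^{-2}$ and $K\ge(14/\alpha)^4B$. Every randomized one-pass algorithm with ratio $\alpha$ uses more than $(K/B)^{\alpha^2B/144}$ bits. A deterministic one-pass algorithm achieves ratio $\alpha$ with $(K/B)^{O(\alpha^2B)}\cdot\mathrm{poly}(K)$ words.*

**Theorem 5.3 (Tight ratio with slack).** *There is an absolute constant $p_0$ such that, for $p_0\le p\le B$, $K\ge B^3$ and $\delta\in[0,1]$, the best one-pass ratio with memory $K^p$ and slack $\delta$ is $\Theta(\delta+\sqrt{p/B})$.*

## 6 Hardness for Influence Maximization

Section 4 uses a general submodular objective. We now build a hard family from an unweighted coverage function on only $K^2$ points.

Fix an even integer $q\ge4$ and an integer $m\ge1$. The groups are indexed by $[q]^m$, and we set $K=q^m$ and $B=(q/2)^m$. Choose $T\ge e^{q/100}$ sets $A_1,\ldots,A_T\subseteq[q]$ with
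$$|A_j|=q/2,\qquad |A_j\setminus A_{j'}|\ge q/5\quad(j\ne j').\tag{6.1}$$
For each $j$, assign an ordered pair in $[q]^2$ to its first entry that lies in $A_j$, if it has one. The pairs assigned to $a\in A_j$ are
$$D_j(a)=\big(\{a\}\times[q]\big)\cup\big(([q]\setminus A_j)\times\{a\}\big).\tag{6.2}$$
Let $J_j=A_j^m$. For $i=(i_1,\ldots,i_m)\in J_j$, the element $e_{i,j}$ covers the set $\prod_{k=1}^m D_j(i_k)\subseteq([q]^2)^m$. Let $g(S)$ be the number of points covered by $S$, divided by $(3q/2)^m$.

**Lemma 6.1 (Coverage family).** *Sets satisfying (6.1) exist, and the construction is a $(K,B,T,2e^{-2m/225})$-family.*

In a typical point covered by $O_j$, about a third of the pairs lie entirely in $A_j$. For any other element in the groups of $J_j$, the expected fraction is at least $7/15$. These other elements therefore concentrate on an exponentially small part of the region covered by $O_j$. Appendix A.10 gives the proof.

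**Theorem 6.1.** *For BFIM under the independent cascade model with $K=q^m$, every one-pass algorithm with slack $\delta$ and at most $e^{q/100}$ bits has ratio at most $\delta+5e^{-2m/225}$.*

*Proof.* Apply the reduction of Section 3 to Lemma 6.1. Create a node for each arriving element and each point. Add an edge of probability one from each element to each point that it covers. Put the point nodes in an extra group with both quotas zero. The spread of a seed set is determined by the names of its members, so the memory model is unchanged.

A $\delta$-feasible set has $K$ seeds. With $f$ as in (3.1), its spread is
$$K+(3q/2)^mf(S)\le(3q/2)^m(f(S)+1).$$
The optimal spread is at least $(3q/2)^mB$. Lemmas 3.1 and 3.2 thus bound the ratio by $\delta+2e^{-2m/225}+3/B$. Finally, $B\ge2^m$. □

Taking $m$ constant shows that every constant ratio needs $2^{K^{\Omega(1)}}$ bits, with an exponent that depends on the ratio. Taking $q=m^2$ for even $m$ shows that polynomial memory allows a ratio of at most $K^{-\Omega(1/\log\log K)}$, for infinitely many $K$.

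## 7 Conclusion

For exactly fair selection under a budget, a second pass reduces the memory needed for a constant ratio from exponential to linear in $K$. When $K\ge(14/\alpha)^4B$ and $B\ge\alpha^{-2}$, one pass achieves a ratio $\alpha\le1/15$ with memory $(K/B)^{\Theta(\alpha^2B)}$ and no less, up to polynomial factors. A superpolynomial separation holds already for influence maximization. The exact tradeoff remains open when $K/B$ is small and for coverage objectives.

## A Complete Proofs

### A.1 Proof of Lemma 3.2

*Proof.* Fix the algorithm's random bits. After the first part of the stream, its state $\sigma(x)$ takes at most $2^T$ values. Its output is determined by this state and $j$.

For a state $\sigma$, let $R(\sigma,j)$ be the set of copies of members of $O_j$ in the corresponding output. Define $r_j(\sigma,x)=|R(\sigma,j)|$ if every $(e,b)\in R(\sigma,j)$ has $b=x_e$. Otherwise put $r_j(\sigma,x)=0$.

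For fixed $\sigma$ and uniform $x$, this agreement has probability at most $2^{-|R(\sigma,j)|}$. Hence $\mathbb E_x[2^{r_j(\sigma,x)}]\le2$. The variables for different $j$ depend on disjoint coordinates of $x$, so they are independent. Consequently,
$$\mathbb E_x\Big[2^{\sum_j r_j(\sigma(x),x)}\Big]\le\sum_\sigma\prod_{j=1}^T\mathbb E_x\big[2^{r_j(\sigma,x)}\big]\le2^{2T}.$$
Jensen's inequality gives $\mathbb E_x\sum_jr_j(\sigma(x),x)\le2T$. The output satisfies $r(S)\mathbf 1_{S\subseteq N}\le r_j(\sigma(x),x)$. Averaging over $j$ and the random bits proves the lemma. □

### A.2 Proof of Lemma 4.1

*Proof.* Let $\kappa=\lfloor K/B\rfloor\ge K/(2B)$, and identify $[B]\times[\kappa]$ with a subset of $[K]$. Let the sets $J_j$ be the graphs of independent uniformly random functions from $[B]$ to $[\kappa]$.

The claim is immediate for $|I|\le1$. Fix $I$ of size $k$ with $2\le k\le2d$, and expose its $kB$ points one at a time. Conditioned on the past, a point repeats an earlier one with probability at most $2d/\kappa$. If the claim fails for $I$, there are at least $a=\lceil kB/d^2\rceil$ repeats. This has probability at most
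$$\binom{kB}{a}\left(\frac{2d}{\kappa}\right)^a\le\left(\frac{2ed^3}{\kappa}\right)^a\le\left(\frac{12d^3B}{K}\right)^{kB/d^2}\le T^{-k}.$$
There are at most $T^k/k!$ choices of $I$. The total failure probability is therefore at most $\sum_{k\ge2}1/k!<1$. □

### A.3 Proof of Lemma 4.2

*Proof.* We establish three claims.

**Claim 1.** *If $|I|\le2d$, then*
$$\Psi(X,I)\ge\mu(X\setminus Y_I)+|I|B/d.\tag{A.1}$$

Every group in $\bigcup_{j\in I}J_j$ contributes at least $d-1$ to $\mu(Y_I)$. By Lemma 4.1,
$$\mu(Y_I)\ge(d-1)(1-d^{-2})B|I|\ge\big(B(d-1)-B/d\big)|I|.$$
Substituting into (4.3) proves the claim.

**Claim 2.** *The functions $\rho$ and $g$ are normalized, monotone and submodular.*

By (A.1), $\rho\ge0$. Taking $I=\varnothing$ gives $\rho(X)\le\mu(X)$, so $\rho(\varnothing)=0$. As a minimum of monotone functions, $\rho$ is monotone. For $d\le|I|\le2d$, (A.1) gives $\Psi(X,I)\ge B$. Therefore
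$$\rho(X)\le\Psi(X,I)\qquad\text{for all }|I|\le2d.\tag{A.2}$$

Take $X,X'\subseteq U$. If $\rho(X)=B$, then $\rho(X)\ge\rho(X\cup X')$ and $\rho(X')\ge\rho(X\cap X')$, which gives the submodular inequality. The case $\rho(X')=B$ is symmetric.

Otherwise the two minima are attained at sets $I,I'$ of size at most $d$. As a function on the disjoint union of $U$ and $[T]$, $\Psi$ is a coverage function minus a modular function. Hence it is submodular, and
$$\begin{aligned}\rho(X)+\rho(X')&\ge\Psi(X\cup X',I\cup I')+\Psi(X\cap X',I\cap I')\\&\ge\rho(X\cup X')+\rho(X\cap X'),\end{aligned}$$
where the last step uses (A.2). A monotone submodular function evaluated on unions of fixed sets is again monotone and submodular, so the claim also holds for $g$.

**Claim 3.** *Properties (H1)–(H3) hold with $\gamma=3/d$.*

Property (H1) follows from $\rho\le\mu$.

For (H2), let $X=\bigcup_{i\in J_j}X_{i,j}$, so $\Psi(X,\varnothing)=B$. Suppose that $1\le|I|\le d$, and put $I'=I\setminus\{j\}$. The set $X$ avoids $Y_j$. Applying Lemma 4.1 to $I'\cup\{j\}$ gives
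$$\begin{aligned}\mu(X\setminus Y_I)&\ge\Big|J_j\setminus\bigcup_{j'\in I'}J_{j'}\Big|\ge(1-d^{-2})B(|I'|+1)-B|I'|\\&=B-\frac{(|I'|+1)B}{d^2}\ge B-\frac{|I|B}{d}.\end{aligned}$$
By (A.1), $\Psi(X,I)\ge B$. Thus $g(O_j)=B$.

For (H3), let $X$ be the union of the sets that represent $S$. Each of them has measure $1/d$ outside $Y_j$. Hence
$$g(S)\le\Psi(X,\{j\})=\frac{2B}{d}+\mu(X\setminus Y_j)\le\frac{3B}{d}.\qquad\square$$

### A.4 Proof of Lemma 5.1

*Proof.* For each type in group $i$, the reserve holds either all elements of that type or $u_i$ of them. It therefore holds at least as many as $O$ does. A set that fits $O$ can thus be extended within $Q$ to have exactly the type counts of $O$. Type counts determine feasibility, which proves the first statement.

In particular, $Q$ contains a feasible set $F$. For the second statement, add elements of $F\cap G_i$ to $X$ in each deficient group until its lower quota is met. The result meets all quotas and has weight at most $w(X)+w(F)\le(1+\delta)B$. □

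### A.5 Proof of Lemma 5.2

*Proof.* For (1), the types of $X$ form a profile, and $X$ is independent in that profile's matroid. The corresponding copy of $\mathsf{MatStream}$ returns a subset of $Q$ that fits $O^+$ and has value at least $f(X)/4$.

For (2), fix a type-preserving bijection $\pi:O^+\to H$. Suppose that $e\in Q\setminus H$ has the type of $o$. Replacing $\pi(o)$ by $e$ in $H$ gives a set that fits $O^+$. By submodularity and the optimality of $H$,
$$f(e\mid H)\le f(e\mid H\setminus\{\pi(o)\})\le f(\pi(o)\mid H\setminus\{\pi(o)\}).$$
Elements of $H$ have zero marginal value given $H$, so the right side bounds $\lambda_o$. By submodularity, the right sides sum to at most $f(H)=v$. □

### A.6 Proof of Lemma 5.3

*Proof.* Let $P\subseteq P^\star$ be the set of types that cause a flush in the ideal run. It consists of at most $s$ distinct types of $O^+$, so it is a profile.

If no element of a quiet type has singleton value at least $\tau$, the ideal archive is empty. Otherwise let $e^\star$ be the first such element, and let $t$ be its type. From its arrival until the end of the stream,
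$$\tau\le M_t\le4v\le2B\tau,$$
by Lemma 5.2(1) and (5.4). Thus $\tau$ stays active, and one copy of $\mathsf{Collect}(\tau,P)$ processes $e^\star$ and everything after it.

Before $e^\star$, neither this copy nor the ideal run accepts an element of a quiet type. When $e^\star$ arrives, both therefore have $W=\varnothing$, $c=0$, and empty quiet lists. We show by induction that they keep the same $W$, counter and quiet lists.

An element of any other type changes none of these, because its type is not in $P$. An element of a quiet type faces the same acceptance test in both runs. If it causes an ideal flush, its type is in $P$, so the copy also flushes. If it causes the copy to flush, its type is in $P^\star$, so the ideal run also flushes. Hence the surviving copy archives everything that the ideal run archives. □

### A.7 Proof of Lemma 5.5

*Proof.* The case $v=0$ was handled after Lemma 5.2. Let $L$ be the set of elements of $O^+$ that are not quiet. By Lemma 5.2(2),
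$$|L|\le2v/\tau\le B/d<ds.$$
Split $L$ into $d$ sets of size at most $s$. Lemma 5.2(1) gives $f(L)\le4dv$.

Now consider the ideal run, with final reference set $W$. By Lemma 5.4, its counter never reaches $s$. Every list is therefore flushed as soon as it fills, and no element is rejected for lack of space.

Fix a quiet $o\in O^+$. If $o$ is accepted, then $o\in Q$ by Lemma 5.3, and $f(o\mid H\cup W)\le\lambda_o$. Otherwise $f(o\mid W'\cup Z)<\tau$, where $W'\subseteq W$ and $Z$ are the reference set and the list of its type when it arrives. The list $Z$ contains fewer than $d$ elements, all in $Q$. Thus
$$f(o\mid H\cup W)\le f(Z\mid H)+f(o\mid W'\cup Z)\le d\lambda_o+\tau.$$
The bound $d\lambda_o+\tau$ holds in both cases. There are at most $B$ quiet elements, so Lemmas 5.2(2) and 5.4 and (5.4) give
$$f(O^+\setminus L)\le f(H\cup W)+d\sum_{o\in O^+}\lambda_o+B\tau\le2v+dv+4dv.$$
Adding the bound on $f(L)$ proves the lemma. □

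### A.8 Proof of Theorem 5.1

*Proof.* By Lemmas 2.1 and 5.1, the routine in line 1 gives $f(O\setminus O^+)\le4f(\widehat S)$. Together with Lemma 5.5, this yields $\mathrm{opt}\le(9d+6)f(\widehat S)$.

Suppose that $\delta>0$. At most $1/\delta$ elements of $O^+$ are heavier than $\delta B$, and each has value at most $4v$ by Lemma 5.2(1). Pack the others by first fit into bins of capacity $\delta B$. All bins but at most one are more than half full, so there are at most $2/\delta+1\le3/\delta$ bins. By Lemmas 2.2 and 5.1, each bin has value at most $7f(\widehat S)$. Therefore
$$\mathrm{opt}\le\left(4+\frac4\delta+\frac{21}\delta\right)f(\widehat S)\le\frac{29}\delta f(\widehat S).$$

To count profiles, sort the types of a profile by group and then by weight. The profile is determined by its multiset of groups and the partial sums of its weights. The former has at most $\binom{K+s}{s}$ choices. The latter is a subset of $[B]$ of size at most $s$, and has at most $\binom{B+s}{s}$ choices.

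At most $KB(\log_2B+2)$ thresholds are active at any time. Each copy of $\mathsf{Collect}$ archives at most $(s+1)dKB$ elements, and $s\le B+1$. The reserve and each remaining routine use $\mathrm{poly}(K,B)$ words. This gives the memory bound. □

### A.9 Proofs of Theorems 5.2 and 5.3

*Proof of Theorem 5.2.* For the lower bound, take $d=\lceil5/\alpha\rceil\le6/\alpha$. Then $B\ge15/\alpha\ge2d$ and
$$12d^3\le(14/\alpha)^3\le(K/B)^{3/4}.$$
Theorem 4.1 applies. Its ratio is $4/d<\alpha$, and its memory bound is at least $(K/B)^{B/(4d^2)}\ge(K/B)^{\alpha^2B/144}$.

For the upper bound, take $\delta=0$ and $d=\lfloor1/(15\alpha)\rfloor\ge1/(30\alpha)$. Then $9d+6\le15d\le1/\alpha$. Since $s>B/d^2$,
$$\binom{K+s}{s}\binom{B+s}{s}\le\big(e^2(1+K/s)(1+B/s)\big)^s\le(4e^2d^4K/B)^s\le(K/B)^{2s}.$$
Finally, $s\le900\alpha^2B+1$ and $d,B\le K$. Apply Theorem 5.1. □

*Proof of Theorem 5.3.* For the impossibility, let $d=\lfloor\sqrt{B/(6p)}\rfloor$. If $d<2$, then $\sqrt{p/B}=\Omega(1)$ and the claim is trivial. Otherwise $B\ge2d$, $12d^3B\le B^{5/2}\le K^{5/6}$ and $B/d^2\ge6p$. Theorem 4.1 then covers $K^p$ bits and bounds the ratio by $\delta+4/d=O(\delta+\sqrt{p/B})$. Counting words instead of bits changes $p$ by an additive constant.

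For the algorithm, let $d=\lceil\sqrt{8B/p}\rceil$, so $s\le p/8+1$. The product of the binomial coefficients in Theorem 5.1 is at most $(K+1)^{2s}\le K^{p/2+4}$. The total memory is thus at most $K^p$ if $p_0$ is large enough. The ratio is $\Omega(\max\{\sqrt{p/B},\delta\})$. □

### A.10 Proof of Lemma 6.1

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $q/5$ in $\{0,1\}^{q/2}$ contains at most an $e^{-q/100}$ fraction of all words. Greedy selection therefore gives at least $e^{q/100}$ words at pairwise distance at least $q/5$. Mapping each word $y$ to $\{2k-y_k:k\in[q/2]\}$ gives sets that satisfy (6.1).

Measure sets of points by their size divided by $(3q/2)^m$. Each $D_j(a)$ has size $3q/2$, so each element covers measure one. This proves (H1).

Fix $j$. The sets $D_j(a)$ with $a\in A_j$ partition the set $D_j$ of pairs with at least one entry in $A_j$. The $B$ elements of $O_j$ therefore cover disjoint sets whose union is $D_j^m$. This proves (H2).

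Call a pair *inner* if both entries lie in $A_j$. Let $Y$ be the set of points of $D_j^m$ with at least $2m/5$ inner pairs. Exactly one third of the pairs in $D_j$ are inner, and $2/5-1/3=1/15$. By Hoeffding's inequality, $Y$ has measure at most $e^{-2m/225}B$.

Now let $j'\ne j$ and $a\in A_j\cap A_{j'}$. Then $D_{j'}(a)\subseteq D_j$, and the fraction of inner pairs in $D_{j'}(a)$ is
$$\frac{q/2+|A_j\setminus A_{j'}|}{3q/2}\ge\frac7{15}=\frac25+\frac1{15}.$$
For $i\in J_j\cap J_{j'}$, a uniformly random point covered by $e_{i,j'}$ has independent coordinates. By Hoeffding's inequality again, this element covers measure at most $e^{-2m/225}$ outside $Y$. Any set of at most $B$ such elements therefore covers measure at most $2e^{-2m/225}B$. This proves (H3). □
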